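# When Are the Particles of the Linear Feedback Particle Filter Posterior Samples?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stable filtering problem, the mean and covariance of the deterministic linear feedback particle filter (FPF) become exact in the long run with finitely many particles. This paper asks when the particles themselves can be used as independent draws from the posterior. The prior is a nondegenerate Gaussian in dimension $d$, and $k$ of the $N$ particles are examined at a single time, with $N$ at least a constant multiple of $kd$. Their relative entropy from $k$ posterior samples, averaged over the observations, is shown to be $O(k^2d^3/N^2)$. The constant is absolute, and no stability assumption is needed. For detectable and controllable models, the entropy converges in time to a positive, model-independent limit of order $k^2d^2/N^2$, and for $k\ge2$ its supremum over time is determined up to absolute factors. For a product model, $N\asymp kd^{3/2}$ is the threshold in total variation as $d\to\infty$. In that model, for $k\geq2$ and large $d$, no exchangeable $N$-particle algorithm that is not told the prior covariance has a smaller worst-case order of relative entropy.

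## I. Introduction

The feedback particle filter [3] approximates a posterior distribution by steering equally weighted particles. In the linear Gaussian case it is a form of the ensemble Kalman filter. Taghvaei and Mehta [1] studied a deterministic version whose empirical mean and covariance obey the Kalman equations exactly, so that filter stability drives their errors to zero at finite $N$. They also proved propagation of chaos for a scalar state at a fixed time. Their sequel [2] treats vector states by a coupling argument, and bounds the mean-squared error of the moments by a model-dependent quantity that typically scales as $d^2/N$.

An ensemble is also used as a set of scenarios, and accurate moments do not justify this use. This paper addresses the following question:

*How large must $N$ be before no statistical test, even one that sees the observations, can distinguish $k$ particles from $k$ independent posterior samples?*

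**Contributions of this paper:** The results concern time marginals of the deterministic FPF, initialized i.i.d. from a nondegenerate Gaussian prior. Errors are averaged over the observations. The entropy estimates assume $N\ge c_0kd$ for an absolute constant $c_0$.

1. The relative entropy is $O(k^2d^3/N^2)$, uniformly in time and over all models. For $k\ge2$, two Gramians of the Kalman filter determine it up to absolute factors and an additive term of order $k^2d^2/N^2$ (Theorem 1).
2. For detectable and controllable models, that additive term is the order of the long-time limit (Prop. 2).
3. In a product model with $d\to\infty$ and $N\ge c_0d$, the total variation distance at a fixed positive time tends to zero if $N\gg kd^{3/2}$, and to one if $N\ll kd^{3/2}$ (Prop. 3).
4. In the same model, for $k\ge2$ and large $d$, the entropy rate is minimax optimal among exchangeable $N$-particle algorithms that are not told the prior covariance (Theorem 2).

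Time-uniform estimates for ensemble Kalman filters, under structural assumptions on the model, appear in [5]–[8]. The role of the dimension is studied in [8]–[10], and finite-horizon Wasserstein bounds appear in [11]. These works control moments, couplings or empirical measures. They do not estimate the joint law of the particles in entropy or total variation.

The entropic rate $k^2/N^2$ for mean-field diffusions is due to Lacker [12]. It has been extended to all times [13], to Fisher information [14], and to non-pairwise interactions [15]. That theory relies on nondegenerate noise driving each particle, and the time-uniform results of [13], [15] require weak interaction. The deterministic FPF has no such noise, and its interaction is not Lipschitz.

The long-time law found here is essentially that of a block of a Haar orthogonal matrix. The Gaussian threshold $kd=o(N)$ for such blocks is due to Jiang and Ma [16] and Stewart [17]. The proofs also use the classical partitioned form of the Kalman filter [18] and the Stein–Haff identity [19]. The main new step is to apply that identity conditionally on the $k$ particles, which exposes a cancellation in their score function.

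**Notation:** The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The vector $\mathbf 1\in\mathbb R^k$ has all entries one, and $\gamma$ is the standard Gaussian law on the relevant space. Relative entropy is $\mathrm{KL}$, and total variation $\mathrm{TV}$ takes values in $[0,1]$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. Throughout, $n=N-1$.

Sec. II formulates the problem, Sec. III describes the law of the particles, and Sec. IV contains the main estimates. Proofs are collected in the Appendix.

## II. Problem formulation and background

The signal $X_t\in\mathbb R^d$ and the observation $Z_t$ satisfy
$$dX_t=AX_t\,dt+\sigma_B\,dB_t,\qquad dZ_t=CX_t\,dt+dW_t,$$
where $X_0\sim\mathcal N(m_0,\Sigma_0)$ and the standard Wiener processes $B,W$ are independent. Given $\mathcal Z_t=\sigma(Z_s:s\le t)$, the posterior is $\pi_t=\mathcal N(m_t,\Sigma_t)$, where
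$$
\begin{aligned}
dm_t&=Am_t\,dt+\Sigma_tC^\top(dZ_t-Cm_t\,dt),\\
\dot\Sigma_t&=A\Sigma_t+\Sigma_tA^\top+\sigma_B\sigma_B^\top-\Sigma_tC^\top C\Sigma_t.
\end{aligned}\tag{1}
$$

**Finite-$N$ deterministic FPF:** Let $m_t^{(N)}$ be the empirical mean of the particles, and $\Sigma^{(N)}_t$ their empirical covariance with divisor $n$. The algorithm of [1] is
$$
\begin{aligned}
dX^i_t&=Am^{(N)}_tdt+\Sigma^{(N)}_tC^\top(dZ_t-Cm^{(N)}_tdt)+G^{(N)}_t(X^i_t-m^{(N)}_t)\,dt,\\
G^{(N)}_t&=A-\tfrac12\Sigma^{(N)}_tC^\top C+\big(\tfrac12\sigma_B\sigma_B^\top+\Omega_t\big)(\Sigma^{(N)}_t)^{-1}.
\end{aligned}\tag{2}
$$
The skew-symmetric matrix $\Omega_t$ is a free parameter; see [4]. For every choice, $(m^{(N)}_t,\Sigma^{(N)}_t)$ solves (1) [1, Sec. III-A].

**Assumption (I):** $\Sigma_0\succ0$ and $N>d$. The initial particles are i.i.d. from the prior, independently of $(X_0,B,W)$. The matrix $\Omega_t$ is locally integrable, and depends only on time and on the past of $(Z,m^{(N)},\Sigma^{(N)})$.

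This covers $\Omega_t=0$ and the optimal transport choice in [2].

**Assumption (II):** $N\ge c_0kd$, where $c_0$ is a sufficiently large absolute constant.

**Assumption (III):** $(A,C)$ is detectable and $(A,\sigma_B)$ is controllable.

Each assumption is used only where it is stated. Let $\mathsf P_t^k$ be the conditional law of $(X^1_t,\dots,X^k_t)$ given $\mathcal Z_t$. The errors of interest are
$$H_t^k=\mathsf E\,\mathrm{KL}(\mathsf P^k_t\,\|\,\pi_t^{\otimes k}),\qquad D_t^k=\mathsf E\,\mathrm{TV}(\mathsf P^k_t,\pi_t^{\otimes k}).$$

### A. Two Gramians of the Kalman filter

Let $\dot\Phi_t=(A-\Sigma_tC^\top C)\Phi_t$ with $\Phi_0=\Sigma_0^{1/2}$, and define
$$\Gamma_t=\int_0^t\Phi_s^\top C^\top C\Phi_s\,ds,\qquad U_t=\Sigma_t^{-1/2}\Phi_t,\qquad \Pi_t=U_t^\top U_t,$$
$$\zeta_t=\int_0^t\Phi_s^\top C^\top(dZ_s-Cm_s\,ds).$$
Since the innovation is a Wiener process, $\zeta_t\sim\mathcal N(0,\Gamma_t)$. The matrix $\Gamma_t$ measures what the observations have revealed about $X_0$. The matrix $\Pi_t$ measures how strongly the filter still depends on its initialization.

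## III. Law of the finite-$N$ filter

### A. Exact representation

Normalize the initial sampling errors by
$$a=\Sigma_0^{-1/2}(m_0^{(N)}-m_0),\qquad S=\Sigma_0^{-1/2}\Sigma_0^{(N)}\Sigma_0^{-1/2},\qquad\Delta=S-I.$$
Let $Y_t$ be the $d\times k$ matrix with columns $Y^i_t=\Sigma_t^{-1/2}(X^i_t-m_t)$. Independent posterior samples would give $Y_t$ the conditional law $\gamma$.

For $k\le n$, let $v$ be $\sqrt n$ times the upper-left $d\times k$ block of a Haar orthogonal $n\times n$ matrix, independent of everything else. Set
$$P=I_k-\mathbf 1\mathbf 1^\top/N,\qquad u=vP^{1/2}.$$

**Proposition 1.** *Under Assumption (I), $\Pi_t\succ0$ and $\Gamma_t+\Pi_t\preceq I$. For $k\le n$, conditionally on $(a,S,\mathcal Z_t)$,*
$$Y_t\overset{\text{law}}{=}\mu\mathbf 1^\top+T^{1/2}u,\tag{3}$$
*where*
$$R=(I+\Delta\Gamma_t)^{-1},\qquad \mu=U_tR(a+\Delta\zeta_t),\qquad T=I+U_tR\Delta U_t^\top.$$
*In particular, $H_t^k$ and $D_t^k$ do not depend on $\Omega$.*

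### B. Long-time limit

**Proposition 2.** *Under Assumptions (I)–(III),*
$$\lim_{t\to\infty}H^k_t=h:=\mathrm{KL}(\mathrm{Law}(u)\,\|\,\gamma)\asymp\frac{k^2d^2}{N^2}.$$

Thus the particles never become exact samples, although their first two empirical moments become exact. The residual error depends only on $(N,k,d)$.

## IV. Propagation of chaos

### A. Error estimates

Define
$$\kappa_t=(\operatorname{Tr}\Gamma_t)^2\big[k^2\operatorname{Tr}(\Pi_t^2)+k\operatorname{Tr}(\Pi_t\Gamma_t)\big].$$
By Prop. 1, $\kappa_t\le k^2d^3$.

**Theorem 1.** *Suppose Assumptions (I)–(II) hold.*

*(i) For every model and every $t\ge0$,*
$$H^k_t\lesssim\frac{k^2d^2+\kappa_t}{N^2}\lesssim\frac{k^2d^3}{N^2}.$$

*(ii) If $k\ge2$, then $\kappa_t/N^2\lesssim H^k_t+k^2d/N^2$.*

*(iii) If $k\ge2$ and Assumption (III) also holds, then*
$$\sup_{t\ge0}H_t^k\asymp\frac{k^2d^2+\sup_{t\ge0}\kappa_t}{N^2}.$$

**Corollary 1.** *Under Assumption (I) alone, for $k\le N$ and every measurable $f$ with $|f|\le1$,*
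$$\sup_{t\ge0}D_t^k\lesssim\frac{kd^{3/2}}N,\qquad \sup_{t\ge0}\mathsf E\Big|\frac1N\sum_{i=1}^Nf(X^i_t)-\pi_t(f)\Big|^2\lesssim\frac{d^{3/2}}N.$$

**Remark 1.** The first term of $\kappa_t$ reflects the error in the empirical mean, which all particles share. The second reflects the bias of the empirical gain. At a fixed time, Theorem 1 does not resolve errors below the level $k^2d^2/N^2$; for example, $H_0^k=0$.

### B. Sharpness

A *product model* is one in which $A,C,\sigma_B$ are fixed scalar multiples of $I_d$, with $C\neq0$ and $m_0=0$.

**Proposition 3.** *Consider a product model with $\Sigma_0=I$, under Assumption (I), at a fixed $t>0$. Let $d\to\infty$ with $N\ge c_0d$ and $1\le k\le N$. Then*
$$D_t^k\to0\ \text{ if }\ \frac{kd^{3/2}}N\to0,\qquad D_t^k\to1\ \text{ if }\ \frac{kd^{3/2}}N\to\infty.$$

**Remark 2.** Suppose also that $\sigma_B\ne0$ and $kd\ll N\ll kd^{3/2}$. Then chaos is lost and later regained: $D_0^k=0$, and $D_t^k\to1$ at each fixed $t>0$, while $\limsup_{t\to\infty}D^k_t\lesssim kd/N\to0$.

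**Remark 3.** When $d^{3/2}\ll N\ll d^2$, the normalized error $|\mu|$ of the empirical mean diverges in this model; see (14). A single particle is nevertheless asymptotically a posterior sample. Theorem 1 therefore does not follow from smallness of the moment errors.

An *ensemble algorithm* is any measurable, possibly randomized, rule that maps the $N$ initial particles and the observations up to time $t$ to $N$ output particles. The outputs must be exchangeable given $\mathcal Z_t$, which random relabeling ensures. The rule may depend on all parameters except $\Sigma_0$. The FPF with $\Omega_t=0$ is an example. The error $H^k_t$ is defined as before.

**Theorem 2.** *Fix a product model and $t>0$. There are $c_1>0$ and $d_1$, depending only on $t$ and the three scalar coefficients, with the following property. If $d\ge d_1$, $k\ge2$ and $N\ge c_0kd$, then every ensemble algorithm, initialized as in Assumption (I), satisfies*
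$$\sup_{\Sigma_0\succ0}H_t^k\ge c_1\frac{k^2d^3}{N^2}.$$

By Theorem 1, the deterministic FPF attains this rate.

## Appendix

The time index is dropped when it is fixed. Write $g=\operatorname{Tr}\Gamma$ and $\tau=\max(\|S\|,\|S^{-1}\|)$. Four standard facts are used. Only finitely many moment orders $j$ occur, so the constants and $c_0$ are absolute.

**(F1)** [20], [21]. Let $S=GG^\top/n$, where $G$ is a standard Gaussian $d\times n$ matrix. If $n/d$ exceeds a constant depending on $j$, then $\mathsf E\tau^j\lesssim1$ and $\mathsf E\|S-I\|^j\lesssim(d/n)^{j/2}$. Also $\mathsf P(\tau>2)\to0$ as $n\to\infty$.

**(F2)** [22]. A polynomial $Q\ge0$ of degree at most four in Gaussian variables satisfies $\mathsf EQ^2\lesssim(\mathsf EQ)^2$. By Cauchy–Schwarz, any weight $w>0$ with $\mathsf Ew^2\lesssim1$ therefore satisfies
$$\mathsf E[wQ]\lesssim \mathsf EQ\lesssim\mathsf E[Q/w].$$

**(F3)** [23], [24]. A density $p$ satisfies $\mathrm{KL}(p\|\gamma)\le\frac12\int|\nabla\log p(y)+y|^2p(y)\,dy$. A smooth function $F$ satisfies $\mathsf E_\gamma|F-\mathsf E_\gamma F|^j\lesssim\mathsf E_\gamma|\nabla F|^j$.

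**(F4)** Put $\psi(x)=x-1-\log x$, so that $\psi(x)\ge(x-1)^2/4$ on $(0,2]$. Gaussians maximize entropy. Hence the relative entropy from $\gamma$ of a law with mean $b$ and second-moment matrix $J$ is at least $|b|^2/2$, and also at least $\frac12\operatorname{Tr}\psi(J)$.

### A. Proof of Prop. 1

Differentiation using (1) gives
$$\frac d{dt}(\Gamma_t+\Pi_t)=-\Phi_t^\top\Sigma_t^{-1}\sigma_B\sigma_B^\top\Sigma_t^{-1}\Phi_t\preceq0.$$
Since $\Gamma_0+\Pi_0=I$ and $\Phi_t$ is invertible, the first assertion follows.

For any contraction $J$, the matrix $I+J\Delta J^\top=(I-JJ^\top)+JSJ^\top$ has spectrum in $[1/\tau,\tau]$. Taking $J=\Gamma^{1/2}$ shows that $R$ exists. Put
$$\hat\Gamma=\Gamma R=\Gamma^{1/2}(I+\Gamma^{1/2}\Delta\Gamma^{1/2})^{-1}\Gamma^{1/2},$$
so that $R=I-\Delta\hat\Gamma$. Next let $J$ consist of $\Gamma^{1/2}$ stacked above $U$. This is a contraction, and $T$ is a Schur complement of $I+J\Delta J^\top$. Consequently,
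$$\tau^{-1}\Gamma\preceq\hat\Gamma\preceq\tau\Gamma,\qquad\|R\|\le2\tau^2,\qquad\tau^{-1}I\preceq T\preceq\tau I.\tag{4}$$

Let $F_t=A-\Sigma_tC^\top C$. The differences $\tilde\Sigma=\Sigma^{(N)}-\Sigma$ and $\tilde m=m^{(N)}-m$ satisfy
$$
\begin{aligned}
d\tilde\Sigma&=(F\tilde\Sigma+\tilde\Sigma F^\top-\tilde\Sigma C^\top C\tilde\Sigma)\,dt,\\
d\tilde m&=(F-\tilde\Sigma C^\top C)\tilde m\,dt+\tilde\Sigma C^\top(dZ-Cm\,dt).
\end{aligned}
$$
Using $\dot R=-R\Delta\dot\Gamma R$, one checks that their solutions are
$$\tilde\Sigma=\Phi R\Delta\Phi^\top,\qquad\tilde m=\Phi R(a+\Delta\zeta).\tag{5}$$
This is an identity between any two solutions of (1) with positive definite initial covariances, whatever the law of $Z$.

Let $O$ be an $n\times N$ matrix whose orthonormal rows are orthogonal to the constant vector. The matrix of centered initial particles is $\Sigma_0^{1/2}GO$, where $G$ is standard Gaussian and independent of $a\sim\mathcal N(0,I/N)$. In the polar decomposition $G=\sqrt n\,S^{1/2}V$, the frame $V$ is uniform and independent of $(a,S,Z)$.

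By (2), the centered particles evolve through left multiplication by a matrix determined by $(a,S,\mathcal Z_t)$. After normalization by $\Sigma_t^{-1/2}$, their covariance is $T$, by (5). They therefore equal $\sqrt n\,T^{1/2}O'VO$, with an orthogonal $O'$ determined by $(a,S,\mathcal Z_t)$. Conditionally, $O'V$ is uniform. The first $k$ columns of $O$ have Gram matrix $P$, which proves (3). ∎

### B. The Haar block and proof of Prop. 2

Let $f$ be the density of $u$, and set $s=-\nabla\log f(u)$ and $r=s-u$. Note that $\|u\|\le\sqrt n$, and that the columns of $u$ are centered with $\mathsf E[u^i(u^j)^\top]=P_{ij}I$.

**Lemma 1.** *Under Assumption (II):*

*(i) $\mathsf E\|r\|_F^2\lesssim k^2d^2/N^2$.*

*(ii) There is a coupling with $\eta\sim\gamma$ such that $\mathsf E\|u-\eta\|_F^8\lesssim\min(k,d)^4$.*

*(iii) $h\asymp k^2d^2/N^2$.*

*Proof.* (i) Put $\ell=n-d-k$. The density of $v$ is proportional to $\det(I-v^\top v/n)^{(\ell-1)/2}$ on $\{\|v\|<\sqrt n\}$ [25, Ch. 7]. Its negative score is
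$$s_0=\frac{\ell-1}n\,v(I-v^\top v/n)^{-1}.$$
Realize $v=\sqrt n\,\eta(S_1+S_2)^{-1/2}$, where $S_1=\eta^\top\eta$ and $S_2$ are independent standard $k\times k$ Wishart matrices with $d$ and $n-d$ degrees of freedom. Then
$$\|s_0\|_F^2=\frac{(\ell-1)^2}n\operatorname{Tr}\big[S_1S_2^{-1}+(S_1S_2^{-1})^2\big].$$
For symmetric $J$, $\mathsf E\operatorname{Tr}[(S_1J)^2]=d(d+1)\operatorname{Tr}J^2+d(\operatorname{Tr}J)^2$. The inverse Wishart moments [26] are $\mathsf ES_2^{-1}=I/(\ell-1)$ and
$$\mathsf E\operatorname{Tr}S_2^{-2}=\frac{k(\ell+k-1)}{\ell(\ell-1)(\ell-3)},\qquad\mathsf E(\operatorname{Tr}S_2^{-1})^2=\frac{k(k(\ell-2)+2)}{\ell(\ell-1)(\ell-3)}.$$
Substitution gives
$$\mathsf E\|s_0\|_F^2=dk\,\frac{(\ell-1)(\ell+d-1)(\ell+k-1)}{n\ell(\ell-3)}.$$
Integration by parts gives $\mathsf E\langle s_0,v\rangle=dk=\mathsf E\|v\|_F^2$. Hence
$$\mathsf E\|s_0-v\|_F^2=dk\,\frac{\ell(dk+d+k+3)-(d-1)(k-1)}{n\ell(\ell-3)}\lesssim\frac{k^2d^2}{N^2}.$$
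Finally, $r=(s_0-v)P^{-1/2}+v(P^{-1/2}-P^{1/2})$. The matrix $P^{-1/2}-P^{1/2}$ has rank one and norm at most $2k/N$, so the last term has second moment at most $4dk^2/N^2$.

(ii) For $k\le d$, use the realization above. By (F1) in dimension $k$, the $L^8$ norm of $\|v-\eta\|_F$ is $\lesssim\sqrt{kd}\sqrt{k/n}\lesssim\sqrt k$. For $k>d$, transpose the construction. Also $\|u-v\|_F\le(k/N)|v\mathbf 1|/\sqrt k$, whose $L^8$ norm is $\lesssim k\sqrt d/N\le1$.

(iii) The upper bound follows from (i) and (F3). For the lower bound, a change of variables gives
$$h=\mathrm{KL}(\mathrm{Law}(v)\|\gamma)+\tfrac d2\psi(1-k/N).\tag{6}$$
Given its first $j$ columns, the next column of $v$ is centered with covariance $\frac n{n-j}(I-J_j)\preceq2I$. Here $J_j$ is the upper $d\times d$ block of a uniform rank-$j$ projection in $\mathbb R^n$. Its mean is $jI/n$, and its diagonal and off-diagonal entries have variances
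$$\frac{2j(n-j)}{n^2(n+2)}\quad\text{and}\quad\frac{j(n-j)}{n(n-1)(n+2)}.$$
The chain rule and (F4) now give
$$\mathrm{KL}(\mathrm{Law}(v)\|\gamma)\ge\sum_{j<k}\frac{jd^2}{8N^2}=\frac{k(k-1)d^2}{16N^2}.$$
This suffices for $k\ge2$, and transposition covers $d\ge2$. For $k=d=1$, use the last term of (6). ∎

*Proof of Prop. 2.* Under Assumption (III), $\Sigma_t\to\Sigma_\infty\succ0$ and $A-\Sigma_\infty C^\top C$ is Hurwitz. Hence $U_t\to0$. By (4), $\mu\to0$ and $T\to I$ in $L^2$, so $Y_t\to u$ in law. Convexity and lower semicontinuity of relative entropy give $\liminf H_t^k\ge h$.

Conversely, convexity and (3) give
$$H_t^k\le h+\tfrac k2\mathsf E\big[|\mu|^2+(1-\tfrac1N)\operatorname{Tr}(T-I)-\log\det T\big].$$
The expectation tends to zero, since $|\log\det T|\le d\tau\|T-I\|$. Lemma 1(iii) completes the proof. ∎

### C. Proof of Theorem 1(i)

Take (3) as the definition of $Y$. Introduce
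$$\omega=R^\top(\zeta-\Gamma a),\qquad L=T^{-1/2}UR,\qquad M=LL^\top,\qquad\phi=L^\top u,$$
and put $\hat g=\operatorname{Tr}\hat\Gamma$ and $\bar g=\mathsf E\hat g\lesssim g$. From $(I+\Gamma\Delta)\omega=\zeta-\Gamma a$,
$$\mu=U(a+\Delta\omega),\qquad S\omega=\zeta-\Gamma a+(I-\Gamma)\Delta\omega.\tag{7}$$

Let $\beta=\tau+|\omega|/\sqrt{1+g}+|\hat g-\bar g|$. Its moments of the orders needed are $\lesssim1$. For the first two terms this follows from (F1) and (4). For the third, use (F3): the gradient of $\hat g$ with respect to $G$ is $-2\hat\Gamma^2G/n$, of Frobenius norm at most $2\tau^{5/2}\sqrt{d/n}$.

Two conventions are used.

- $F\simeq F'$ means $\mathsf E[F-F'\mid Y,\zeta]=0$.
- $F=\mathcal O(b)$ means $\mathsf E[\|F\|_F^2\mid a,S,\zeta]\lesssim\beta^jb^2$ for an absolute $j$.

The second property implies $\mathsf E\|F\|_F^2\lesssim b^2$. By (4), it is preserved under left multiplication by $S,U,L,L^\top,\hat\Gamma$ and $T^{-1/2}$.

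**Step 1: The score.** Given $(a,S,\zeta)$, the density of $Y$ is
$$q(y)=(\det T)^{-k/2}f\big(T^{-1/2}(y-\mu\mathbf 1^\top)\big).$$
Let $p$ be its average over $(a,S)$, and let $\rho=\nabla\log p(Y)+Y$. By (F3), $H_t^k\le\frac12\mathsf E\|\rho\|_F^2$.

The function $f$ is $C^2$ and compactly supported. For fixed $\zeta$, and locally in $y$, the function $q$ and its first derivatives are bounded by a multiple of $(1+|a|)^j\tau^{kd+j}$. The density of $S$ is proportional to $(\det S)^{(n-d-1)/2}e^{-n\operatorname{Tr}S/2}$. Assumption (II) therefore permits differentiation under the integral, and the integrations by parts below have no boundary terms.

Since $(T-I)T^{-1/2}=U\Delta L^\top$,
$$\rho\simeq Y-T^{-1/2}s=Ua\mathbf 1^\top+U\Delta\omega\mathbf 1^\top+U\Delta\phi-T^{-1/2}r.\tag{8}$$
The last term is $\mathcal O(kd/N)$ by Lemma 1.

**Step 2: Integration by parts given $Y$.** Hold $(y,\zeta)$ fixed, so that $\phi=R^\top U^\top T^{-1}(y-\mu\mathbf 1^\top)$. A symmetric variation $\delta S$ produces
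$$\delta\mu=UR\,\delta S\,\omega,\qquad\delta T=UR\,\delta S\,R^\top U^\top,\qquad\delta\omega=-\hat\Gamma\,\delta S\,\omega,$$
$$\delta\phi=-\hat\Gamma\,\delta S\,\phi-L^\top L\,\delta S\,(\phi+\omega\mathbf 1^\top).$$
The density $f$ is invariant under left rotations. Thus $su^\top$ is symmetric, and any square root of $T$ can be used when differentiating $q$. This gives
$$\nabla_\mu\log q=T^{-1/2}s\mathbf 1,\qquad 2\nabla_T\log q=T^{-1/2}(su^\top-kI)T^{-1/2}.$$
By the chain rule, $\nabla_a\log q=L^\top s\mathbf 1$ and
$$\Xi:=2\nabla_S\log q=L^\top(su^\top-kI)L+L^\top s\mathbf 1\omega^\top+\omega\mathbf 1^\top s^\top L.$$

Gaussian integration by parts in $a$ yields
$$Na\mathbf 1^\top\simeq L^\top s\mathbf 1\mathbf 1^\top=\mathcal O(k\sqrt d).\tag{9}$$

For scalar $F$, the Stein–Haff identity reads $n\mathsf E[\Delta F(S)]=2\mathsf E[S\nabla F(S)]$. Apply it entrywise to $qF$, where $F$ is now matrix-valued with $\delta F=\sum_iJ_i\,\delta S\,F_i$. The result is
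$$n\Delta F\simeq S\Big[\Xi F+\sum_i\big(J_i^\top+(\operatorname{Tr}J_i)I\big)F_i\Big].$$
Both $\phi$ and $\omega\mathbf 1^\top$ are $\mathcal O(\sqrt{kd})$. Taking each of them for $F$ gives
$$
\begin{aligned}
n\Delta\omega\mathbf 1^\top&\simeq S(\Xi-\hat gI)\omega\mathbf 1^\top+\mathcal O(kd),\\
n\Delta\phi&\simeq S\big[(\Xi-\hat gI)\phi-(\operatorname{Tr}M)(\phi+\omega\mathbf 1^\top)\big]+\mathcal O(kd).
\end{aligned}\tag{10}
$$

**Step 3: The cancellation.** We claim that
$$
\begin{aligned}
\Xi\omega\mathbf 1^\top&=|\omega|^2\phi\mathbf 1\mathbf 1^\top+\mathcal O(kd),\\
\Xi\phi&=(\operatorname{Tr}M)(\phi+\omega\mathbf 1^\top)+\mathcal O(kd).
\end{aligned}\tag{11}
$$
Substitute $s=u+r$ in $\Xi$. The spectral norms of $u$, $\phi$ and $\omega\mathbf 1^\top$ are $\lesssim\beta^j\sqrt N$. The terms containing $r$ thus have Frobenius norm $\lesssim\beta^jN\|r\|_F$, and are $\mathcal O(kd)$.

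Put $b=L\omega$. The remaining errors in the two lines of (11) are, respectively,
$$L^\top p_1(u)+(b^\top u\mathbf 1)\,\omega\mathbf 1^\top\qquad\text{and}\qquad L^\top p_2(u)+p_3(u)+L^\top p_4(u),$$
where
$$
\begin{aligned}
p_1(u)&=(uu^\top-kI)b\mathbf 1^\top,& p_2(u)&=u\mathbf 1b^\top u,\\
p_3(u)&=\omega\mathbf 1^\top\big(u^\top Mu-(\operatorname{Tr}M)I\big),& p_4(u)&=(uu^\top-kI)Mu-(\operatorname{Tr}M)u.
\end{aligned}
$$
Condition on $(a,S,\zeta)$, and note that $|b|^2+|\omega|^2+\|M\|_F^2\lesssim\beta^jd$. The term $(b^\top u\mathbf 1)\omega\mathbf 1^\top$ has second moment at most $k^2|b|^2|\omega|^2$. For a standard Gaussian argument $\eta$,
$$\mathsf E\|p_1\|_F^2=k^2(d+1)|b|^2,\qquad\mathsf E\|p_2\|_F^2\le3k^2d|b|^2,$$
$$\mathsf E\|p_3\|_F^2=k(k+1)|\omega|^2\|M\|_F^2.$$
Column $i$ of $p_4(\eta)$ is
$$\sum_{l\ne i}(\eta_l\eta_l^\top-I)M\eta_i+(\eta_i^\top M\eta_i-\operatorname{Tr}M)\eta_i-M\eta_i,$$
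whose second moment is $\lesssim kd\|M\|_F^2$. All these terms are therefore $\mathcal O(kd)$.

To pass from $\eta$ to $u$, use the coupling of Lemma 1(ii), independently of $(a,S,\zeta)$. With $\lambda=\|u\|+\|\eta\|$,
$$\|p_i(u)-p_i(\eta)\|_F\lesssim\beta^j\big(\sqrt{kd}\,\lambda+\lambda^2+k+d\big)\|u-\eta\|_F.$$
The $L^8$ norm of $\lambda$ is $\lesssim\sqrt{k+d}$. By Hölder's inequality, the difference is
$$\mathcal O\big(\sqrt{kd(k+d)\min(k,d)}\big)=\mathcal O(kd).$$
This proves (11).

**Step 4: Conclusion.** Insert (11) into (10), and replace $\hat g$ by $\bar g$ at a cost of $\mathcal O(\sqrt{kd})$. The second line becomes
$$n\Delta\phi\simeq-\bar gS\phi+\mathcal O(kd).$$
In the first line, expand $S\omega$ by (7) and use (9). This gives
$$\big(nI+\bar g(I-\Gamma)\big)\Delta\omega\mathbf 1^\top\simeq-\bar g\zeta\mathbf 1^\top+|\omega|^2S\phi\mathbf 1\mathbf 1^\top+\mathcal O(kd).$$
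The matrix $K=(nI+\bar g(I-\Gamma))^{-1}$ is deterministic, commutes with $\Gamma$, and has norm at most $1/n$. Thus (8) becomes
$$\rho\simeq-\bar gUK\zeta\mathbf 1^\top+|\omega|^2UKS\phi\mathbf 1\mathbf 1^\top-\frac{\bar g}nUS\phi+\mathcal O(kd/N).\tag{12}$$

For any matrix $J$,
$$\|UJU^\top\|_F^2=\operatorname{Tr}(\Pi J\Pi J^\top)\le\|J\|^2\operatorname{Tr}\Pi^2.$$
Since $\phi=R^\top U^\top T^{-1/2}u$, the three explicit terms of (12) have second moments bounded by constant multiples of
$$\frac{kg^2\operatorname{Tr}(\Pi\Gamma)}{N^2},\qquad\frac{k^2(1+g)^2\operatorname{Tr}\Pi^2}{N^2},\qquad\frac{kg^2\operatorname{Tr}\Pi^2}{N^2}.$$
The variable $\rho$ is a function of $(Y,\zeta)$, so it equals the conditional expectation of the right side of (12). Jensen's inequality and $\operatorname{Tr}\Pi^2\le d$ give
$$\mathsf E\|\rho\|_F^2\lesssim(k^2d^2+\kappa_t)/N^2.\qquad∎$$

### D. Proofs of Theorem 1(ii)–(iii) and Cor. 1

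For a unit vector $e$, let $Q_e=|\Gamma^{1/2}\Delta e|^2$. Wishart second moments give
$$\mathsf EQ_e=(g+e^\top\Gamma e)/n\asymp g/N.$$
By (4) and (F2), the matrix $\Upsilon=\mathsf E[\Delta\hat\Gamma\Delta]=-\mathsf E[R\Delta]$ has all eigenvalues of order $g/N$. It commutes with $\Gamma$, because the law of $\Delta$ is invariant under sign changes in an eigenbasis of $\Gamma$.

Each column of $Y$ has conditional mean $-U\Upsilon\zeta$ given $\mathcal Z_t$. By (F4),
$$H^k_t\ge\tfrac k2\operatorname{Tr}(\Pi\Upsilon\Gamma\Upsilon)\gtrsim kg^2\operatorname{Tr}(\Pi\Gamma)/N^2.\tag{13}$$

Next put $\bar T=\mathsf ET=I-U\Upsilon U^\top\preceq I$. Since $R\Delta$ is symmetric,
$$\Theta:=\mathsf E\mu\mu^\top=U\big(N^{-1}\mathsf E[RR^\top]+\mathsf E[R\Delta\,\Gamma\,R\Delta]\big)U^\top.$$
The identity $\Gamma^{1/2}R=(I+\Gamma^{1/2}\Delta\Gamma^{1/2})^{-1}\Gamma^{1/2}$ places $|\Gamma^{1/2}R\Delta e|^2$ between $\tau^{-2}Q_e$ and $\tau^2Q_e$. By (F2), $\Theta$ dominates a constant multiple of $(g/N)UU^\top$, and $\|\Theta\|\lesssim d/N$.

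Unconditionally, $\mathsf E[Y^i(Y^j)^\top]=\Theta+P_{ij}\bar T$. After an orthogonal change of the particle index, this second-moment matrix is block diagonal. It has $k-1$ blocks equal to $\bar T$ and one equal to $\bar T+k(\Theta-\bar T/N)$. All are at most $2I$ under Assumption (II). For $k\ge2$, convexity and (F4), applied to one block of each kind, give
$$H^k_t\ge\frac{k^2}{16}\|\Theta-\bar T/N\|_F^2\ge\frac{k^2}{32}\|\Theta\|_F^2-\frac{k^2d}{16N^2}.$$
Since $\|\Theta\|_F^2\gtrsim g^2\operatorname{Tr}\Pi^2/N^2$, this and (13) prove (ii). Part (iii) follows from (i), (ii) and Prop. 2.

The first bound in Cor. 1 follows from Pinsker's inequality if $N\ge c_0kd$, and is trivial otherwise. For the second, expand the square and use exchangeability. The result is at most $4/N+8D^k_t$ with $k=2$. ∎

### E. Proof of Prop. 3

Convergence to zero follows from Cor. 1. Suppose $kd^{3/2}/N\to\infty$. Since $D^k_t$ is nondecreasing in $k$, replace $k$ by $\min(k,\lfloor N/(c_0d)\rfloor)$. The ratio still diverges, and Assumption (II) now holds.

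Here $\Gamma=\theta I$ and $U=\vartheta I$, with $\theta,\vartheta\in(0,1)$ independent of $d$. In this proof, $c>0$ may depend on these two numbers.

Let $e=\zeta/|\zeta|$, which is independent of $S$. Then $e^\top\Delta e=O_{\mathsf P}(N^{-1/2})$. The component of $\Delta e$ orthogonal to $e$ has squared length distributed as $\chi^2_n\chi^2_{d-1}/n^2$, with independent factors. Hence, with probability tending to one,
$$\tau\le2,\qquad|\Delta e|^2\ge d/(2N),\qquad\theta d/2\le|\zeta|^2\le d.$$
The matrix $R=(I+\theta\Delta)^{-1}$ has spectrum in $[1/\tau,\tau]$. Moreover, $R\Delta=\Delta-\theta\Delta R\Delta$ and $|Ra|=O_{\mathsf P}(\sqrt{d/N})$. It follows that, with probability tending to one,
$$e^\top\mu\le O_{\mathsf P}(1)-cd^{3/2}/N,\qquad|\mu|^2\ge cd^2/N.\tag{14}$$

By passing to subsequences, it suffices to treat two cases.

*Bounded $k$.* Then $e^\top Y^1=e^\top\mu+O_{\mathsf P}(1)\to-\infty$ in probability. For a posterior sample this statistic is standard normal.

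*$k\to\infty$.* Write $Y\mathbf 1/\sqrt k=\sqrt k\,\mu+T^{1/2}w$, where $w=u\mathbf 1/\sqrt k$. The vector $w$ can be realized as a standard Gaussian vector, independent of $(\mu,T)$, times a scalar $1+O_{\mathsf P}(k/N+N^{-1/2})$. Thus $w^\top Tw=\operatorname{Tr}T+O_{\mathsf P}(\sqrt d)$. Also $\operatorname{Tr}T=d+O_{\mathsf P}(1+d^2/N)$. Therefore
$$|Y\mathbf 1|^2/k-d=k|\mu|^2+O_{\mathsf P}\big(\sqrt k|\mu|+\sqrt d+d^2/N\big).$$
By (14), the first term dominates, and the left side divided by $\sqrt d$ diverges in probability. For posterior samples that ratio is tight.

In both cases a test based on $(Y,\zeta)$ separates the two laws. Since $D^k_t$ is the total variation distance between the joint laws of observations and samples, $D_t^k\to1$. ∎

### F. Proof of Theorem 2

Positive constants $c$ may now depend on $t$ and the scalar coefficients.

**Step 1: Estimating the posterior mean.** Run a reference Kalman filter from $(0,I)$, with solution $(m^\circ_t,\Sigma^\circ_t)$. Let $\Phi_t=\varphi I$, $\Gamma_t=\theta I$ and $\zeta$ refer to this filter. Its error $X_s-m^\circ_s$ equals $\Phi_sX_0$ plus a linear function of $(B,W)$. Hence $\zeta$ equals $\theta X_0$ plus independent centered Gaussian noise, for every prior covariance.

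If the true prior covariance is $\Lambda^{-1}$, then (5) gives
$$m_t=m_t^\circ+\varphi F_\Lambda\zeta,\qquad\Sigma_t=\Sigma_t^\circ+\varphi^2F_\Lambda,$$
where
$$F_\Lambda=\frac{J_\Lambda^{-1}-I}{1-\theta},\qquad J_\Lambda=\theta I+(1-\theta)\Lambda.$$
Since $F_\Lambda\preceq I/\theta$, the norm of $\Sigma_t$ is bounded independently of $\Lambda$ and $d$.

Draw $\Lambda$ from the Wishart law with $N$ degrees of freedom and scale $I/N$. Let $\mathcal G$ be generated by $X_0$, the initial particles, $B$, $W$ and the algorithm's randomness. Given $\mathcal G$, the matrix $\Lambda$ is Wishart with $2N+1$ degrees of freedom and scale
$$\Psi=\Big(NI+X_0X_0^\top+\sum_{i=1}^NX^i_0(X^i_0)^\top\Big)^{-1}\preceq I/N.$$
Let $\Lambda'$ be a conditionally independent copy. Any $\mathcal G$-measurable estimator $\hat m$ satisfies
$$\mathsf E|\hat m-m_t|^2\ge\tfrac12\varphi^2\,\mathsf E|(F_\Lambda-F_{\Lambda'})\zeta|^2.$$
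With $z=J_\Lambda^{-1}\zeta$,
$$(F_\Lambda-F_{\Lambda'})\zeta=J_{\Lambda'}^{-1}(\Lambda'-\Lambda)z.$$
Condition on $(\mathcal G,\Lambda)$ and apply (F2) with weight $\|J_{\Lambda'}\|^2$. Its conditional moments are bounded because $\Psi\preceq I/N$. The Wishart variance formula then gives
$$\mathsf E|(F_\Lambda-F_{\Lambda'})\zeta|^2\gtrsim\mathsf E|(\Lambda'-\Lambda)z|^2\ge(2N+1)\,\mathsf E[(\operatorname{Tr}\Psi)\,z^\top\Psi z].$$

For large $d$, (F1) and the form of $\zeta$ show that, with probability at least $1/2$,
$$I/2\preceq\Lambda\preceq2I,\qquad\Psi\succeq I/(9N),\qquad|\zeta|^2\ge\theta^2d/4.$$
The Bayes risk is therefore at least $cd^2/N$. Take $\hat m$ to be the mean of the output particles. For some deterministic $\Sigma_0$, the normalized outputs $Y^i=\Sigma_t^{-1/2}(X_t^i-m_t)$ satisfy
$$\mathsf E\Big|\frac1N\sum_{i=1}^NY^i\Big|^2\ge\frac{cd^2}N.\tag{15}$$

**Step 2: Estimation error forces dependence.** Fix this $\Sigma_0$. If the second moments are infinite, so is $H^k_t$. Otherwise put
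$$b=\mathsf E\langle Y^1,Y^2\rangle/d,\qquad x=\mathsf E|Y^1|^2/d-b.$$
By exchangeability, (15) reads $x/N+b\ge cd/N$. The block decomposition used in Appendix D, together with (F4) and convexity of $\psi$, gives
$$H^k_t\ge\tfrac d2\big[\psi(x)+\psi(x+kb)\big].$$
If either argument exceeds $2$, then $H_t^k\ge d/8\ge k^2d^3/(8N^2)$.

Otherwise $b\ge(cd-2)/N\ge cd/(2N)$ for $d\ge d_1$, and
$$H_t^k\ge\frac d8\big[(x-1)^2+(x+kb-1)^2\big]\ge\frac{dk^2b^2}{16}\ge\frac{c^2}{64}\,\frac{k^2d^3}{N^2}.\qquad∎$$
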